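# Exponential Confidence Bounds for the Error of Kernel Classifiers via Repaired Half-Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel rules, also called potential function rules, classify a point by a weighted vote of the training labels. Estimating their error probability from the training sample alone is a classical problem. The distribution-free guarantee of Devroye and Wagner for the deleted estimate has failure probability of order $n^{-1/2}$, and for that estimate the order cannot be improved. We show that another estimate satisfies an exponential inequality. For every real-valued kernel, every distribution and every fixed accuracy, it fails with probability $e^{-\Omega(n)}$, which is the optimal order in $n$. The constants depend on neither the kernel nor the dimension, and no margin or stability condition is assumed. The estimate removes some training points and then reweights a few points so that the votes at a set of anchors are restored exactly. As a consequence, one sample suffices to train $M_n$ arbitrary kernel rules and select an asymptotically best one if and only if $\ln M_n=o(n)$.

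## I. Introduction

Voting among stored examples is one of the oldest methods of pattern recognition. Given i.i.d. examples $(X_1,Y_1),\dots,(X_n,Y_n)$ with labels in $\{-1,+1\}$, a kernel rule predicts

$$
g_n(x)=+1\quad\Longleftrightarrow\quad b(x)+\sum_{j=1}^nY_jK(x,X_j)>0, \tag{1}
$$

where the kernel $K$ and the offset $b$ are fixed real functions. Moving windows, Parzen classifiers, histograms, and attention layers that average the labels in their context all have this form. The quantity of interest is the error $L_n$ of the trained classifier, that is, the probability of $g_n(X)\ne Y$ given the training sample.

With an independent test sample of size $n$, Hoeffding's inequality locates $L_n$ within $\varepsilon$ except with probability $2e^{-2n\varepsilon^2}$. Without one, the classical result is due to Devroye and Wagner [1]. For a class of kernels they bounded the mean squared error of the deleted (leave-one-out) estimate, which gives

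$$
\mathbb P\bigl(|\widehat L_{\rm del}-L_n|>\varepsilon\bigr)\le\frac{A}{\varepsilon^2\sqrt n} \tag{2}
$$

with $A$ depending on the kernel. This leaves the question of whether *any* estimate has a distribution-free exponential tail for general kernel rules.

A small example shows the difficulty. Let $X$ be uniform on $\{0,1\}$, let $Y$ be a fair coin at $X=0$, and let $Y=+1$ at $X=1$. Take $b=0$ and $K(x,x')=\mathbb I\{x'=0\}$. The trained classifier is constant, with error $1/4$ or $3/4$. The vote is tied with probability of order $n^{-1/2}$, and then the deleted estimate equals $1$ while $L_n=3/4$.

Holding out a larger block does not help. With probability $\Omega(n^{-1/2})$ the classifier that is validated has error $3/4$, while the one trained on all the data has error $1/4$. The training error handles this example, but fails for $K(x,x')=\mathbb I\{x=x'\}$ with continuous $X$ and random labels. A general kernel can mix both behaviours on many scales. Nor can confidence be amplified by independent repetitions, since the target $L_n$ depends on the whole sample.

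We answer the question positively. For each $\varepsilon\in(0,1)$ we construct an estimate such that, for all $K$, $b$ and all distributions,

$$
\mathbb P\bigl(|\widehat L-L_n|>\varepsilon\bigr)\le3n^3\exp\left(-\frac{c\,n\,\varepsilon^6}{\ln^6(2/\varepsilon)}\right), \tag{3}
$$

where $c>0$ is universal. The idea is that many votes can be nearly tied at once only if they are nearly linearly dependent, or if an exponentially unlikely event occurs. Votes that are nearly dependent can all be protected by a small number of linear constraints.

Section II reviews earlier results and Section III sets up the notation. Section IV bounds the number of near-ties. Section V presents the estimate and our main result (Theorem 4), and Section VI applies it to kernel selection. Section VII lists what remains open. All proofs are in the appendices.

## II. Related work

Distribution-free analysis of the deleted estimate goes back to Rogers and Wagner [2] and to Devroye and Wagner [1], [3]; see [4, Chapter 24]. Exponential inequalities were obtained in [3] for nearest neighbor rules in fixed dimension. For kernel rules, [1] proves the mean squared error rate $n^{-1/2}$ and its tightness for the deleted estimate. Tied votes are a known obstacle, and the example above is a variant of that observation. Nachum, Urbanke and Weinberger [5] use majority votes to prove lower bounds for cross-validation. For predictors based on one categorical feature, which are histogram rules, Sabato and Shalev-Shwartz [6] give high-probability error estimates. In that case each example votes in a single cell.

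Uniform stability yields exponential bounds for Lipschitz surrogate losses [7], [8]. These do not determine the classification error when many points have small margins. Gastpar et al. [9] ask which algorithms admit accurate error estimates, and show that some admit none. Feldman et al. [10] study the empirical estimate, the deleted estimate and a hybrid of the two for general data-dependent events. To our knowledge, no earlier result gives an exponential tail for arbitrary kernel rules.

In this work we combine tools from several areas. Subsampling under exact linear constraints is the cube method of Deville and Tillé [11], and a related idea is used for kernel quadrature in [12]. Our rounding lemma is an instance of the sub-isotropic rounding of Bansal and Garg [13] and Bansal [14]. Theorem 1 uses the forward and reverse martingale argument of Aden-Ali et al. [15].

Theorem 2 is an anti-concentration inequality in the tradition of Halász [16], and is a multivariate relative of the noise stability of weighted majority [17]. Its proof uses the leverage reweighting of Cohen et al. [18], and applies the Brascamp–Lieb inequality in Fourier space as in [19], [20]. The maximal volume selection in the proof of Theorem 3 is standard in matrix approximation [21].

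## III. Voting Rules

Examples $Z_1,\dots,Z_n$ are drawn i.i.d. from an arbitrary distribution $\mu$ on a measurable space $\mathcal Z$. All functions are measurable, and $C$ denotes universal constants that may change between occurrences.

A *voting rule with $q$ tests* consists of functions $b_c:\mathcal Z\to\mathbb R$ and $f_c:\mathcal Z^2\to\mathbb R$ for $c=1,\dots,q$, and a function $\Psi:\mathcal Z\times\{0,1\}^q\to[0,1]$. For weights $w\in\mathbb R^n$, its votes and its loss at $z$ are

$$
S^w_c(z)=b_c(z)+\sum_{j=1}^nw_jf_c(z,Z_j),\qquad
\ell^w(z)=\Psi\Bigl(z,\bigl(\mathbb I\{S_c^w(z)>0\}\bigr)_{c\le q}\Bigr).
$$

We omit $w$ when all weights equal $1$. The target is $L_n=\int\ell\,d\mu$.

Rule (1) is a voting rule with $q=1$. A kernel rule with $q+1$ classes and ties broken in a fixed order needs $q$ tests, one comparing the true class with each competitor. The functions $f_c$ need not be bounded, symmetric or nonnegative.

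Fix an integer $B$ with $2\le B\le n^{1/5}$, and set

$$
k=\lfloor n/B^5\rfloor,\qquad m=B^2k,\qquad r=n-k-m\ge n/2 .
$$

The first $k$ examples are the *anchors* $U$, the next $m$ are the *pool* $G$, and the last $r$ form $R$. Every point $z$ has a row of votes received from the pool, and a distance from the rows of the anchors:

$$
A_c(z)=\bigl(f_c(z,Z_j)\bigr)_{j\in G}\in\mathbb R^m,\qquad
d_c(z)=\operatorname{dist}\bigl(A_c(z),\operatorname{span}\{A_c(u):u\in U\}\bigr).
$$

> **Definition 1.** A point $z$ is *fragile* for test $c$ if $d_c(z)>0$ and $|S_c(z)|\le\sqrt B\,d_c(z)$.

The analysis takes place in the following *split model*. Fix $2n-k$ points, treating repeated values as distinct items, and order them uniformly at random. The first $n$ form the training sample $U,G,R$. The next $m$ form a test block $V$, and the last $r$ form $R'$. The estimate never sees $V$ or $R'$.

## IV. Bounds for Near-Ties

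The aim of this section is to show that few test points are fragile, except with exponentially small probability.

### A. Bound for the anchors

We first compare the span of random anchors with every subspace generated by a few rows. For most rows, the anchors give an approximation that is worse by at most a factor of two.

> **Theorem 1.** Split $2k$ vectors of a Euclidean space uniformly at random into sets $U$ and $W$ of size $k$, and let $1\le p\le k$. With probability at least $1-e^{-p}$, every subspace $H$ spanned by at most $p$ of the $2k$ vectors satisfies
> $$\bigl|\{v\in W:\operatorname{dist}(v,\operatorname{span}U)>2\operatorname{dist}(v,H)\}\bigr|\le100\,p\ln\frac{ek}{p}.$$

*Proof.* In Appendix A.

### B. Bound for simultaneous near-ties

Next we show that $p$ votes are unlikely to be small together. The scale of each vote is measured on a random subset of the voters, so no assumption on the matrix is needed.

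> **Theorem 2.** Let $A$ be a real $p\times N$ matrix with columns $a_1,\dots,a_N$. Let $G$ contain each column index independently with probability $\rho$, and let $\epsilon_1,\dots,\epsilon_N$ be independent fair bits, independent of $G$. Put
> $$S=b(G)+\sum_{j\notin G}\epsilon_ja_j$$
> for an arbitrary vector $b(G)\in\mathbb R^p$. In the submatrix with columns $G$, let $\delta_l$ be the distance of row $l$ from the span of the other rows. If $\gamma\ge1$, $0<\kappa\le1$ and $\rho\le\kappa^{3/2}$, then
> $$\mathbb P\bigl(\delta_l>0\text{ and }|S_l|\le\gamma\delta_l\text{ for all }l\le p\bigr)\le\Bigl(37\sqrt{\kappa+\gamma^2\rho}\Bigr)^p .$$

*Proof.* In Appendix B.

### C. Bound for the fragile points

The rows of the fragile points either include many that are far from the span of the others, or all lie near a small subspace. Theorem 2 makes the first case unlikely, and Theorem 1 controls the second.

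> **Theorem 3.** Fix a test $c$. In the split model, with probability at least $1-5B^2n^2e^{-k/B}$, the fraction of points of $V$ that are fragile for $c$ is at most $C(\ln B)/B$.

*Proof.* In Appendix C.

## V. Repaired Half-Sampling Algorithm

The algorithm drops a random half of the pool and doubles the weight of the other half. It then corrects the weights so that all votes at the anchors return to their original values. The correction must be sparse, so that the dropped points can still serve as test points. It must also have small variance in every direction, so that only fragile predictions are likely to change.

**Lemma 1.** *Let $\mathcal A\subseteq\mathbb R^m$ be a subspace of dimension at most $h$, and let $\beta\in\mathbb R^m$. There is a random vector $\alpha=\operatorname{Round}(\beta,\mathcal A)$ such that*

$$
\alpha-\beta\perp\mathcal A,\qquad\mathbb E\alpha=\beta,\qquad\operatorname{Cov}(\alpha)\preceq2I,\qquad\mathbb E|\operatorname{supp}\alpha|\le2h+\|\beta\|^2 .
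$$

*Proof.* In Appendix D.

**Algorithm 1: Repaired half-sampling**

1. Let $\mathcal A=\operatorname{span}\{A_c(u):u\in U,\ c\le q\}$, with orthogonal projection $P_{\mathcal A}$.
2. Draw $\sigma$ uniformly from $\{-1,+1\}^G$.
3. Draw $\alpha=\operatorname{Round}(-P_{\mathcal A}\sigma,\mathcal A)$.
4. Set $w_j=1+\sigma_j+\alpha_j$ for $j\in G$, and $w_j=1$ otherwise.
5. Return $\frac2m\sum_{j\in G:\,\sigma_j=-1}\ell^w(Z_j)$.

The estimate $\widehat L\in[0,1]$ is the expected output of Algorithm 1 given the training sample.

We state the guarantee for a family $\mathcal R$ of rules. Let $\mathcal N$ be the largest number of distinct restrictions of the functions $(b_c,f_c,\Psi)$, as the rule ranges over $\mathcal R$, to a set of at most $2n$ points. Thus $\mathcal N\le|\mathcal R|$, and $\mathcal N=1$ for a single rule.

> **Theorem 4.** Let $\mathcal R$ be a countable family of voting rules with $q$ tests. For every distribution $\mu$ and every integer $2\le B\le n^{1/5}$,
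> $$\mathbb P\left(\sup_{\theta\in\mathcal R}\bigl|\widehat L(\theta)-L_n(\theta)\bigr|>\frac{Cq\ln B}{B}\right)\le3n^3\,\mathcal N\exp\left(-\frac{n}{2B^6}\right).$$

*Proof.* In Appendix E.

**Remark 1.** Taking $q=\mathcal N=1$ and $B$ a large multiple of $\varepsilon^{-1}\ln(2/\varepsilon)$ gives (3). If this $B$ exceeds $n^{1/5}$, then (3) is trivial. To prescribe a confidence level $1-\delta$ instead, suppose that $\xi=n^{-1}\ln(3n^3\mathcal N/\delta)\le1/128$ and take $B=\lfloor(2\xi)^{-1/6}\rfloor$. The half-width of the confidence interval is then at most

$$
\varepsilon(n,\mathcal N,\delta)=Cq\,\xi^{1/6}\ln(1/\xi). \tag{4}
$$

**Remark 2.** In exact real arithmetic, one run of Algorithm 1 solves at most $m$ semidefinite feasibility problems. Its output lies in $[0,2]$. Hence the average of $n$ runs is within $1/B$ of $\widehat L$, except with probability $2e^{-n/(2B^2)}$.

## VI. Selection Among Kernel Rules

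An exponential tail allows the kernel to be chosen on the same data that cast the votes. The *regret* of a selected rule $\widehat\theta$ is $L_n(\widehat\theta)-\inf_{\theta}L_n(\theta)$, where every rule is trained on all $n$ examples. Let $\Delta(n,M)$ be the minimax expected regret, over all selection methods and distributions, for the hardest family of at most $M$ rules of the form (1).

> **Theorem 5.**
>
> (i) With $B$ as in (4), a minimizer of $\widehat L$ over $\mathcal R$ has regret at most $2\varepsilon(n,\mathcal N,\delta)$ with probability at least $1-\delta$.
>
> (ii) $\Delta(n,M_n)\to0$ if and only if $\ln M_n=o(n)$.
>
> (iii) There is a rule (1) such that, for every estimate $\widetilde L$ and $0<\varepsilon\le1/4$, some distribution has $\mathbb P(|\widetilde L-L_n|\ge\varepsilon)\ge\frac14e^{-16n\varepsilon^2}$.

*Proof.* In Appendix F.

By (3) and part (iii), the best worst-case failure probability at a fixed accuracy $\varepsilon<1/4$ is $e^{-\Theta(n)}$.

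Part (i) gives vanishing regret for any family of kernels described by $o(n)$ bits, such as one base kernel applied to all subsets of $o(n)$ features. It also covers infinite families. Consider the moving windows $\mathbb I\{(x-x')^\top Q(x-x')\le1\}$ on $\mathbb R^d$, over all rational positive semidefinite $Q$. Membership is a linear inequality in $Q$, so Sauer's lemma gives $\mathcal N\le(4n^2+1)^{d^2}$. The bandwidth and the metric can therefore be learned together whenever $d^2\ln n=o(n)$.

## VII. Conclusions and future work

We have shown that the error of every kernel rule can be estimated from its own training sample with exponentially small failure probability. This determines the order in $n$ of the optimal tail, and the number of kernels that one sample can compare.

The dependence on $\varepsilon$ is not settled. Our exponent is of order $\varepsilon^6$ up to logarithms, while the lower bound is of order $\varepsilon^2$. At a fixed confidence level, (2) gives shorter intervals than (4) for the kernels it covers. Our constants are large, and we have not tested the estimate empirically. Whether a nearly sub-Gaussian tail is achievable remains open.

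## Appendix A: Proof of Theorem 1

**Lemma 2.** *Let $\dim H\le p$. In any finite list of vectors, at most $2p$ vectors $v$ are at distance greater than $2\operatorname{dist}(v,H)$ from the span of the others.*

*Proof.* Let $v_1,\dots,v_t$ be these vectors, each rescaled to have distance $1$ from the span of the others. Then $\operatorname{dist}(v_i,H)<1/2$, and there are unit vectors $y_i$ with $\langle y_i,v_j\rangle=\mathbb I\{i=j\}$.

Let $Y$ have columns $y_i$. Write the matrix with columns $v_i$ as $M_H+M_\perp$, with columns in $H$ and $H^\perp$ respectively. The matrix $Y^\top M_\perp=I-Y^\top M_H$ acts as the identity on a subspace of dimension at least $t-p$, so its nuclear norm is at least $t-p$. That norm is also at most $\|Y\|_F\|M_\perp\|_F\le t/2$. Hence $t\le2p$. ∎

Fix $H$. Order the vectors at random as $u_1,\dots,u_{2k}$, and let $U$ consist of the first $k$. Let $X$ be the count in the theorem, and put

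$$
I_i=\mathbb I\bigl\{\operatorname{dist}(u_i,\operatorname{span}(u_1,\dots,u_{i-1}))>2\operatorname{dist}(u_i,H)\bigr\},\qquad T=\sum_{k/2<i\le k}I_i .
$$

First reveal the order backwards. The items $u_{i+1},\dots,u_{2k}$ determine all $I_j$ with $j>i$. Given these items, $u_i$ is uniform among the remaining $i$. By Lemma 2, $I_i=1$ has conditional probability at most $2p/i\le4p/k$ for $i>k/2$. Thus

$$
\mathbb Ee^T\le e^{4(e-1)p}\le e^{7p}.
$$

Now reveal the order forwards, and let $\pi_i=\mathbb P(I_i=1\mid u_1,\dots,u_{i-1})$. Since $1-(1-e^{-1})\pi_i\le e^{-\pi_i/2}$,

$$
\mathbb E\exp\Bigl(-T+\tfrac12\sum_{k/2<i\le k}\pi_i\Bigr)\le1 .
$$

Each vector counted by $X$ is still available at every step $i\le k$, and would give $I_i=1$ if drawn. Therefore $\pi_i\ge X/(2k)$, and the sum of the $\pi_i$ is at least $X/4$. By Cauchy–Schwarz,

$$
\mathbb Ee^{X/16}\le\bigl(\mathbb Ee^T\bigr)^{1/2}\bigl(\mathbb Ee^{-T+X/8}\bigr)^{1/2}\le e^{7p/2}.
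$$

There are at most $(2ek/p)^p$ choices of $H$. By Markov's inequality and a union bound, with probability at least $1-e^{-p}$ all of them satisfy

$$
X\le16p\Bigl(\frac92+\ln\frac{2ek}p\Bigr)\le100\,p\ln\frac{ek}p .\qquad∎
$$

## Appendix B: Proof of Theorem 2

We use the following result.

**Lemma 3 (geometric Brascamp–Lieb inequality [19]).** *Let $u_j\in\mathbb R^d$ be unit vectors and $\theta_j>0$ numbers with $\sum_j\theta_ju_ju_j^\top=I$. Then $\sum_j\theta_j=d$, and for integrable $\phi_j\ge0$,*

$$
\int_{\mathbb R^d}\prod_j\phi_j(\langle\zeta,u_j\rangle)^{\theta_j}\,d\zeta\le\prod_j\Bigl(\int_{\mathbb R}\phi_j\Bigr)^{\theta_j}.
$$

We also use that, for $M\succ0$ and $\Pi$ of full row rank,

$$
\Pi^\top(\Pi M\Pi^\top)^{-1}\Pi\preceq M^{-1}. \tag{5}
$$

This holds because multiplying the left side by $M^{1/2}$ on both sides gives an orthogonal projection.

**Step 1: weights that do not depend on $G$.** Choose $\eta>0$ smaller than each of the finitely many nonzero values that the $\delta_l^2$ can take. Minimize

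$$
\ln\det\Bigl(\eta I+\sum_je^{t_j}a_ja_j^\top\Bigr)-\kappa\sum_jt_j
$$

over $t\in(-\infty,0]^N$. The objective is at least $p\ln\eta+\kappa\|t\|_1$, so a minimizer exists. At a minimizer put $\omega_j=e^{t_j}$ and $\Gamma=\eta I+\sum_j\omega_ja_ja_j^\top$. The first-order conditions give

$$
\omega_ja_j^\top\Gamma^{-1}a_j\le\kappa,\qquad\text{with equality if }\omega_j<1. \tag{6}
$$

The left sides sum to at most $p$. Hence $J=\{j:\omega_j<1\}$ has at most $p/\kappa$ elements.

**Step 2: projection.** Fix $G$ such that all $\delta_l>0$. Put $\Gamma_G=\sum_{j\in G}a_ja_j^\top$ and $D=\operatorname{diag}(\delta_l^2)$. Then $\Gamma_G\succ0$ and $(\Gamma_G^{-1})_{ll}=\delta_l^{-2}$, so

$$
\operatorname{tr}(\Gamma_G^{-1}D)=p,\qquad D\succeq\eta I. \tag{7}
$$

Let $\mathcal E$ be the event in the theorem and let $s=|G\cap J|$. We shall prove

$$
\mathbb P(\mathcal E\mid G)\le(5e)^p\kappa^{(p-s)/2}\sqrt{F_G},\qquad
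F_G=\det\Bigl(I+\frac{\gamma^2}{\kappa}\sum_{j\in G\setminus J}\Gamma^{-1/2}a_ja_j^\top\Gamma^{-1/2}\Bigr). \tag{8}
$$

This is trivial if $s\ge p$. Otherwise let $d=p-s$, and choose a $d\times p$ matrix $\Pi$ with $\Pi\Gamma\Pi^\top=I$ and $\Pi a_j=0$ for all $j\in G\cap J$. Define

$$
X=\Pi\Gamma_G\Pi^\top,\qquad Y=\Pi D\Pi^\top,\qquad\Sigma=\kappa I+\gamma^2(X+Y),\qquad v_j=\Pi a_j .
$$

On $\mathcal E$ we have $S^\top D^{-1}S\le\gamma^2p$. Since $\Sigma\succeq\gamma^2Y$, inequality (5) gives $(\Pi S)^\top\Sigma^{-1}\Pi S\le p$. Markov's inequality and the Fourier transform of a Gaussian now yield

$$
\mathbb P(\mathcal E\mid G)\le e^{p/2}\,\mathbb E\bigl[e^{-(\Pi S)^\top\Sigma^{-1}\Pi S/2}\mid G\bigr]
\le\frac{e^{p/2}\sqrt{\det\Sigma}}{(2\pi)^{d/2}}\int e^{-\zeta^\top\Sigma\zeta/2}\prod_{j\notin G}\Bigl|\cos\frac{\langle\zeta,v_j\rangle}2\Bigr|\,d\zeta. \tag{9}
$$

**Step 3: the integral.** Adjoin $p$ new indices, with vectors $v_j=\sqrt\eta\,\Pi e_l$ for $l\le p$ and weights $\omega_j=1$. Let $G^+$ consist of $G$ and the new indices. Discard zero vectors, and set $u_j=v_j/\|v_j\|$ and $\theta_j=\omega_j\|v_j\|^2$.

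Then $\sum_j\theta_ju_ju_j^\top=\Pi\Gamma\Pi^\top=I$. By (5) and (6), $\theta_j\le\kappa$ for $j\notin G^+$. By (7) and $\gamma\ge1$,

$$
\Sigma\succeq\sum_{j\in G^+}\theta_ju_ju_j^\top+\kappa\sum_{j\notin G^+}\theta_ju_ju_j^\top .
$$

The integrand in (9) is therefore at most $\prod_j\phi_j(\langle\zeta,u_j\rangle)^{\theta_j}$, where

$$
\phi_j(t)=e^{-t^2/2}\quad(j\in G^+),\qquad
\phi_j(t)=e^{-\kappa t^2/2}\,\bigl|\cos(\|v_j\|t/2)\bigr|^{1/\theta_j}\quad(j\notin G^+).
$$

For $j\notin G^+$ the cosine factor has period $\tau=2\pi/\|v_j\|$. Since $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$, its integral over one period is at most $\sqrt{8\pi\theta_j}/\|v_j\|$. The suprema of $e^{-\kappa t^2/2}$ over the intervals $[i\tau,(i+1)\tau]$, $i\in\mathbb Z$, sum to at most $2+\sqrt{2\pi/\kappa}/\tau$. Consequently

$$
\int\phi_j\le4\sqrt{2\pi\omega_j}+2\sqrt{\theta_j/\kappa}\le5\sqrt{2\pi}.
$$

The final bound also holds for $j\in G^+$. Lemma 3 and (9) give

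$$
\mathbb P(\mathcal E\mid G)\le e^{p/2}\,5^p\sqrt{\det\Sigma}. \tag{10}
$$

**Step 4: the determinant.** By (5) and (7), $\operatorname{tr}(X^{-1}Y)\le p$. For $M\succ0$ and $M'\succeq0$ we have $\det(M+M')\le\det(M)\,e^{\operatorname{tr}(M^{-1}M')}$. Hence

$$
\det\Sigma\le e^p\det(\kappa I+\gamma^2X)=e^p\kappa^{d}\det\bigl(I+\gamma^2X/\kappa\bigr).
$$

The matrix $\Pi\Gamma^{1/2}$ has orthonormal rows, and $\Pi$ annihilates the columns in $G\cap J$. So $I+\gamma^2X/\kappa$ is a compression of the matrix defining $F_G$, all of whose eigenvalues are at least $1$. By interlacing, its determinant is at most $F_G$. Together with (10), this proves (8).

**Step 5: averaging over $G$.** The variables $s$ and $F_G$ are independent, since they depend on $G\cap J$ and $G\setminus J$ respectively. The determinant $F_G$ is affine in each membership indicator. Its expectation is thus obtained by replacing each indicator with $\rho$. Since $\sum_{j\notin J}a_ja_j^\top\preceq\Gamma$, we get $\mathbb EF_G\le(1+\gamma^2\rho/\kappa)^p$. Moreover,

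$$
\mathbb E\kappa^{-s/2}\le(1+\rho\kappa^{-1/2})^{p/\kappa}\le e^p .
$$

By (8) and Jensen's inequality, $\mathbb P(\mathcal E)\le(5e^2)^p(\kappa+\gamma^2\rho)^{p/2}$. Finally, $5e^2<37$. ∎

## Appendix C: Proof of Theorem 3

We drop the index $c$. We may assume $k\ge B>900$, since otherwise the statement is trivial for large $C$. Put $p=\lceil900k/B\rceil$, so that $p\le k$ and $p\le901k/B$. Cut $V$ into $B^2$ consecutive blocks of size $k$, and let $W$ be one of them.

For $T\subseteq W$ and $z\in T$, let $\delta_T(z)$ be the distance of $A(z)$ from the span of the other rows of $T$. Call $T$ *tied* if every $z\in T$ has $\delta_T(z)>0$ and $|S(z)|\le3\sqrt B\,\delta_T(z)$.

**Tied sets are unlikely.** Condition on $U$ and $V$, and fix $T\subseteq W$ of size $p$. The other $N=m+2r$ points are split uniformly into $G,R,R'$, and $n\le N<2n$.

Consider instead placing each of these points in $G$ independently with probability $\rho=m/N\le B^{-3}$, and otherwise in $R$ or $R'$ by a fair coin. The uniform split is this experiment conditioned on $|G|=m$ and $|R|=r$. Here $m$ is a mode of $|G|$, and given $|G|=m$, $r$ is a mode of $|R|$. The conditioning event therefore has probability at least $(N+1)^{-2}\ge(2n)^{-2}$.

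Apply Theorem 2 to the votes of the $N$ points at $T$, with $\kappa=B^{-2}$ and $\gamma=3\sqrt B$. The offsets and the votes of $U$ and $G$ are absorbed in $b(G)$. Since $37\sqrt{10}<118$, a tied set of size $p$ exists with probability at most

$$
4n^2\binom kp\Bigl(\frac{118}B\Bigr)^p\le4n^2\Bigl(\frac{118e}{900}\Bigr)^p\le4n^2e^{-p}.
$$

**The anchors approximate well.** Now condition on everything except the division of $U\cup W$ into $U$ and $W$. The $2k$ rows are then fixed, so the conclusion of Theorem 1 fails with probability at most $e^{-p}$. That conclusion involves the rows only, so it does not matter that the anchors also vote.

**Counting fragile points.** Suppose that neither failure occurs. Among all sets $T$ of fragile points of $W$, choose one maximizing

$$
\operatorname{vol}(T)\Big/\prod_{z\in T}\frac{d(z)}3 ,
$$

where $\operatorname{vol}(T)$ is the square root of the Gram determinant of its rows. The empty set has value $1$. Let $H$ be the span of the rows of $T$.

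Deleting a point cannot increase the value, so $\delta_T(z)\ge d(z)/3>0$ for $z\in T$. Thus $T$ and all its subsets are tied, which forces $|T|<p$.

Adding a point cannot increase the value either, so $\operatorname{dist}(A(z),H)\le d(z)/3$ for every fragile $z\in W$. Each such point therefore satisfies $d(z)>2\operatorname{dist}(A(z),H)$. By Theorem 1, their number is at most

$$
100\,p\ln(ek/p)\le Ck(\ln B)/B.
$$

A union bound over the $B^2$ blocks completes the proof. ∎

## Appendix D: Proof of Lemma 1

Start from $\alpha=\beta$. Coordinates with $\beta_j=0$ or $|\beta_j|\ge1$ never move. Every other coordinate moves in the interval with endpoints $0$ and $1/\beta_j$, and is *active* until it reaches an endpoint. Let $F$ be the active set, and stop when $|F|\le2h$.

Suppose $|F|>2h$. Let $\mathcal V\subseteq\mathbb R^F$ consist of the vectors supported on $F$ and orthogonal to $\mathcal A$. We claim that some $Q\succeq0$ with trace $1$ and range in $\mathcal V$ satisfies

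$$
Q\preceq2\operatorname{diag}Q. \tag{11}
$$

Apply the minimax theorem to $\operatorname{tr}\bigl(\Theta(Q-2\operatorname{diag}Q)\bigr)$, over $\Theta\succeq0$ of trace $1$. It then suffices to find, for each $\Theta$, a unit vector $v\in\mathcal V$ with $v^\top\Theta v\le2v^\top(\operatorname{diag}\Theta)v$. By continuity we may take $\Theta\succ0$.

The matrix $(\operatorname{diag}\Theta)^{-1/2}\Theta(\operatorname{diag}\Theta)^{-1/2}$ has trace $|F|$, so at least $|F|/2$ of its eigenvalues are at most $2$. The required inequality thus holds on a subspace of dimension greater than $h$. This subspace meets $\mathcal V$ nontrivially, because $\mathcal V$ has codimension at most $h$. This proves (11).

Using a fixed measurable selection, choose such a $Q$ and a spectral decomposition $Q=\sum_i\lambda_iv_iv_i^\top$ with $\lambda_i>0$. Let $t_i^+,t_i^->0$ be the longest feasible steps from $\alpha$ along $v_i$ and $-v_i$. Draw $i$ with probability proportional to $\lambda_i/(t_i^+t_i^-)$. Move by $t_i^+v_i$ with probability $t_i^-/(t_i^++t_i^-)$, and by $-t_i^-v_i$ otherwise.

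The increment is orthogonal to $\mathcal A$, has mean zero, and has covariance proportional to $Q$. Each step deactivates a coordinate, so there are at most $m$ steps. Summing (11) over the martingale increments gives $\operatorname{Cov}(\alpha)\preceq2\operatorname{diag}\operatorname{Cov}(\alpha)$.

For an initially active coordinate, $\alpha_j\beta_j\in[0,1]$ has mean $\beta_j^2$. Hence $\mathbb E\alpha_j^2\le1$ and $\mathbb P(\alpha_j=1/\beta_j)\le\beta_j^2$. The first bound gives $\operatorname{Cov}(\alpha)\preceq2I$. At the end, a nonzero coordinate is still active, or equals $1/\beta_j$, or has $|\beta_j|\ge1$. The second bound therefore gives $\mathbb E|\operatorname{supp}\alpha|\le2h+\|\beta\|^2$. ∎

## Appendix E: Proof of Theorem 4

We may assume $B\ge3q$, since otherwise the stated accuracy exceeds $1$. Write $\mathbb E_*$ for expectation over the random choices of Algorithm 1. On the pool,

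$$
w-\mathbf1=(I-P_{\mathcal A})\sigma+(\alpha+P_{\mathcal A}\sigma),
$$

and the second term has mean zero given $\sigma$. Also $\mathbb E_*\|P_{\mathcal A}\sigma\|^2=\dim\mathcal A\le qk$. Lemma 1 then gives

$$
w-\mathbf1\perp\mathcal A,\qquad\mathbb E_*(w-\mathbf1)(w-\mathbf1)^\top\preceq3I,\qquad\mathbb E_*|\operatorname{supp}\alpha|\le3qk. \tag{12}
$$

We first treat one rule in the split model. Index $V$ as $(Z_j')_{j\in G}$, and let $L_V=m^{-1}\sum_j\ell(Z_j')$. For a function $\varphi$ with values in $[0,1]$, define

$$
T_\sigma(\varphi)=\frac2m\sum_{j:\,\sigma_j=-1}\bigl(\varphi(Z_j)-\varphi(Z_j')\bigr)\in[-2,2].
$$

Since $L_V=\mathbb E_*\frac2m\sum_{\sigma_j=-1}\ell(Z_j')$,

$$
|\widehat L-L_V|\le\mathbb E_*|T_\sigma(\ell^w)|+\frac2m\sum_{z\in V}\mathbb E_*|\ell^w(z)-\ell(z)|. \tag{13}
$$

**The first term.** Fix $\sigma$ and an integer $s\in[3qk,m]$. Start from the votes with weight $1$ on $U\cup R$ and weight $2$ on the pool points with $\sigma_j=+1$. Let $\mathcal F_s$ be the class of losses obtained by adding the votes of any $s$ points of $G\cup V$, with arbitrary real weights.

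There are at most $(2em/s)^s\le B^{3s}$ choices of the $s$ points. For each choice, the losses on $G\cup V$ are determined by $2mq$ affine inequalities in $s$ variables. These inequalities have VC dimension at most $s$, so by Sauer's lemma they realize at most $(2emq/s)^s\le B^{3s}$ patterns. Thus $\mathcal F_s$ has at most $B^{6s}$ restrictions to $G\cup V$.

Exchanging $Z_j$ and $Z_j'$ for any indices with $\sigma_j=-1$ preserves both the split distribution and the class $\mathcal F_s$. Apply Hoeffding's inequality to independent random exchanges. With $t_s=\sqrt{56s\ln B/m}$,

$$
\mathbb P\Bigl(\sup_{\varphi\in\mathcal F_s}|T_\sigma(\varphi)|>t_s\Bigr)\le2B^{6s}e^{-mt_s^2/8}=2B^{-s}.
$$

Call $\sigma$ *bad* if this event occurs for some $s\in[3qk,m]$. Each $\sigma$ is bad with probability at most $e^{-k}$. By Markov's inequality, except with probability $Be^{-k}$, at most a fraction $1/B$ of all sign vectors are bad.

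The loss $\ell^w$ belongs to $\mathcal F_s$ for $s=\max\{|\operatorname{supp}\alpha|,3qk\}$. By (12), this $s$ satisfies $\mathbb E_*s\le6qk$. Outside the exceptional event, Jensen's inequality and $m=B^2k$ give

$$
\mathbb E_*|T_\sigma(\ell^w)|\le\frac2B+\frac{\sqrt{336\,q\ln B}}B. \tag{14}
$$

**The second term.** We have $S_c^w(z)-S_c(z)=\langle A_c(z),w-\mathbf1\rangle$. By (12), only the component of $A_c(z)$ orthogonal to the anchor rows contributes, and

$$
\mathbb E_*\bigl(S_c^w(z)-S_c(z)\bigr)^2\le3\,d_c(z)^2 .
$$

If $d_c(z)=0$, the vote is unchanged. If $|S_c(z)|>\sqrt B\,d_c(z)$, the outcome of test $c$ changes with probability at most $3/B$, by Chebyshev's inequality. All other points are fragile.

The loss changes only if some test changes. Applying Theorem 3 to each test, the second term of (13) is at most $Cq(\ln B)/B$, except with probability $5qB^2n^2e^{-k/B}$.

Combine this with (14), using $3qB^2\le B^3\le n$. For $\varepsilon_0=Cq(\ln B)/B$, every rule, and every fixed collection of $2n-k$ points,

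$$
\mathbb P\bigl(|\widehat L-L_V|>\varepsilon_0\bigr)\le2n^3e^{-k/B}. \tag{15}
$$

**Passing to the distribution.** Draw all $2n-k$ points i.i.d. from $\mu$. Given the unordered collection, they follow the split model. The event in (15) depends on the rule only through its restriction to these points. Hence it holds for some rule in $\mathcal R$ with probability at most $2n^3\mathcal Ne^{-k/B}$.

Suppose the training sample has $|\widehat L(\theta)-L_n(\theta)|>\varepsilon_0+1/B$ for some $\theta$, and take the first such rule in an enumeration of $\mathcal R$. The block $V$ is independent of the training sample. By Chebyshev's inequality, $|L_V(\theta)-L_n(\theta)|\le1/B$ with conditional probability at least $1-B^2/(4m)\ge3/4$. In that case the event in (15) holds for $\theta$. Therefore

$$
\mathbb P\Bigl(\sup_\theta|\widehat L(\theta)-L_n(\theta)|>\varepsilon_0+1/B\Bigr)\le\tfrac83\,n^3\mathcal Ne^{-k/B}.
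$$

The theorem follows from $k\ge n/(2B^5)$. ∎

## Appendix F: Proof of Theorem 5

(i) The estimate takes at most $\mathcal N$ values on $\mathcal R$, so a minimizer exists. Its regret is at most twice the supremum in Theorem 4.

(ii) If $\ln M_n=o(n)$, apply (i) with $\delta=1/n$. For the converse we use the standard no-free-lunch argument. Let $d=\lfloor\log_2M_n\rfloor$ and $K=0$, and let the offset $b$ range over all sign functions on $d$ points. Take $X$ uniform on these points, with labels given by a uniformly random sign function.

The best rule has error $0$. Any selected rule errs with probability $1/2$ at a point absent from the sample. Thus $\Delta(n,M_n)\ge\frac12(1-1/d)^n$. This is bounded away from zero along any subsequence on which $d/n$ is.

(iii) Take $K=0$ and $b=0$, so that $L_n=\mathbb P(Y=+1)$. Let $X$ be constant and $\mathbb P(Y=+1)=\frac12\pm\varepsilon$. The two sample distributions have Kullback–Leibler divergence at most $16n\varepsilon^2$.

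By the Bretagnolle–Huber inequality, the two error probabilities of any test between them sum to at least $\frac12e^{-16n\varepsilon^2}$. The test that compares $\widetilde L$ with $1/2$ errs only when $|\widetilde L-L_n|\ge\varepsilon$. ∎
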